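# How many dominant real poles make a system strongly unimodal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strongly unimodal system of order at least two must have two dominant real poles. We ask how many dominant real poles *guarantee* the property, wherever the other poles lie. Consider systems with positive gain, no zeros and $N$ pairs of complex poles. The answer is exactly $N+2$ if $N=1$ or $N\ge48$, and lies between $N+2$ and $\min\{3N,50\}$ for $2\le N\le47$. For $k$-positivity, the exact number is $N+2k-2$ if $N=1$ or $N\ge Ck$, where $C$ is an absolute constant. This range is optimal in order, since the formula fails for $k\ge3$ and $2\le N\le k$. We also give sufficient conditions for systems whose zeros lie to the left of the dominant poles.

## I. Introduction

A linear time-invariant (LTI) system is *strongly unimodal* if single-peaked inputs always produce single-peaked outputs. By Ibragimov's theorem [3], this amounts to log-concavity of the impulse response. It is the level $k=2$ of the hierarchy of $k$-positive systems, which starts with external positivity and ends with total positivity [4].

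Grussler and Sepulchre [1] characterized strong unimodality through the external positivity of a compound system, and deduced that the two rightmost poles must be real. They also showed that an integrator makes an underdamped mass-spring-damper system externally positive without making it strongly unimodal. This raises a converse question: *how many slow real poles does it take to hide $N$ resonances?*

The two ends of the hierarchy are classical. For external positivity, one real pole for each complex pair is enough, and many related pole-zero tests are available [6], [7]. Total positivity admits no complex poles at all [5]. Between these ends, the compound test and the necessary condition of [1] were extended to every $k$ in discrete time [2], and third-order strongly unimodal systems were studied in [8]. We are not aware of an earlier pole count that is sufficient for some $k\ge2$ in the presence of complex poles.

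Our main result is such a count. Without zeros, $\max\{N+2k-2,\,Ck\}$ dominant real poles imply $k$-positivity, and $N+2k-3$ do not. No spectral gap or damping margin is required. A single resonance needs exactly $2k-1$ real poles, so treating the resonances one at a time would use $(2k-1)N$. The theorem shows that, for large $N$, each resonance needs only the pole that external positivity already demands. The other $2k-2$ poles are shared among all of them.

Sections II and III collect notation and two tests for $k$-positivity. The main results are stated in Section IV and applied to interconnections in Section V. Section VI lists what remains open. The appendix contains the proofs.

## II. Preliminaries

### A. Notations

Poles and zeros are counted with multiplicity, and $i$ is the imaginary unit. We set $1/n!=0$ for negative integers $n$. For integers $\alpha\ge j-1$, Vandermonde's formula gives

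$$
c_j(\alpha):=\det\left(\frac{(-1)^l}{(\alpha-n-l)!}\right)_{n,l=0}^{j-1}=\prod_{n=0}^{j-1}\frac{n!}{(\alpha-n)!}>0. \tag{1}
$$

Empty determinants equal one.

### B. Transfer functions

We consider causal systems with impulse response $g$ and real transfer function

$$
G(s)=b\,\frac{\prod_{n=1}^{Z}(s-z_n)}{\prod_{n=1}^{P}(s-\lambda_n)},\qquad b>0,\quad P>Z. \tag{2}
$$

Cancellations are allowed, and stability is not assumed. The number of conjugate pairs of nonreal poles is denoted by $N$.

**Definition 1 (Dominant poles and excess).** Let $\gamma$ be the largest real part among the zeros and the nonreal poles. If there are none, let $\gamma$ be the smallest pole. A real pole $\lambda\ge\gamma$ is called *dominant*. The *excess* $m$ is the number of dominant poles minus $Z$.

## III. $k$-positive LTI systems

**Definition 2 ($k$-positivity).** A system is *$k$-positive* if $\det\big(g(x_n-y_l)\big)_{n,l=1}^j\ge0$ for all $j\le k$, all $x_1<\dots<x_j$ and all $y_1<\dots<y_j$.

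This is the continuous-time form of Toeplitz $k$-positivity in [2]. Such systems do not increase the number of sign changes of an input that has fewer than $k$. The case $k=2$ is log-concavity of $g$, so for stable systems (2) it is strong unimodality [1], [3].

First-order lags $1/(s-\lambda)$ are $k$-positive for every $k$. The property is preserved by serial interconnection and by shifts $G(s)\mapsto G(s+\gamma)$ [4].

For $t>0$, define the *compound impulse responses*

$$
g_{[j]}:=\det\big((-1)^lg^{(n+l)}\big)_{n,l=0}^{j-1}=\det\big(g^{(j-1+n-l)}\big)_{n,l=0}^{j-1}. \tag{3}
$$

Thus $g_{[2]}=\dot g^2-g\ddot g$ is the compound response of [1]. We use three elementary facts:

- If $g$ is $k$-positive, then $g_{[j]}\ge0$ for $j\le k$, by letting the points in Definition 2 coalesce.
- $(e^{\gamma t}g)_{[j]}=e^{j\gamma t}g_{[j]}$.
- If $P-Z\ge j$, then $g_{[j]}(t)>0$ for small $t>0$, by (1) with $\alpha=P-Z-1$.

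**Proposition 1 (Fekete and Wronskian criteria [4, Ch. 2]).**

(a) Let a matrix have $j$ rows. Suppose that the minors formed from its first $n$ rows and any $n$ consecutive columns are positive for $n<j$ and nonnegative for $n=j$. Then all its $j\times j$ minors are nonnegative.

(b) Let $f_1,\dots,f_j$ be smooth on an interval. Suppose that the Wronskian of $f_1,\dots,f_n$ is positive for $n<j$ and nonnegative for $n=j$. Then $\det(f_l(x_n))\ge0$ for $x_1<\dots<x_j$. The inequality is strict if the last Wronskian is positive.

Both parts follow by induction, after dividing by the first row or function and taking differences or derivatives. Part (b) and a standard smoothing argument give an analogue of the compound test in [2].

**Lemma 1 (Compound test).** Let $P-Z>k$. If, on $(0,\infty)$, we have $g_{[j]}>0$ for $j<k$ and $g_{[k]}\ge0$, then the system is $k$-positive.

The next lemma reduces our question to the case in which all dominant poles lie at $\gamma$.

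**Lemma 2 (Moving poles to the right).** Let $R$ be a proper real rational function, and let $a_r$ be the impulse response of $s^{-r}R(s)$. Let $m\ge k$ be such that $s^{-m}R$ has relative degree greater than $k$. Suppose that, on $(0,\infty)$,

$$
(a_r)_{[j]}>0\quad(j<k,\ r\ge m-k+j),\qquad (a_r)_{[k]}\ge0\quad(r\ge m). \tag{4}
$$

Let $E(y)=\prod_n(1+d_ny)\big/\prod_n(1-p_ny)$ with finitely many $d_n,p_n\ge0$. Then $G(s)=s^{-m}R(s)E(1/s)$ is $k$-positive, and $g_{[j]}\ge(a_m)_{[j]}$ for $j\le k$.

## IV. Pole conditions for strong unimodality

Our first result holds for arbitrary zeros, and its constant does not depend on $k$ or on the system.

**Theorem 1 (Dominant poles suffice).** There is an absolute constant $C$ such that, for every $k\ge1$, every system (2) with excess

$$
m\ge\max\{N+2k-2,\ Ck\}
$$

is $k$-positive.

In two cases we can remove the constant or make it explicit.

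**Theorem 2 (Explicit cases).** Suppose that all zeros of (2), if any, are real.

(a) If $N=1$ and $m\ge2k-1$, then the system is $k$-positive.

(b) If $m\ge\max\{N+2,\,50\}$, then $g$ is log-concave. If the system is also stable, it is strongly unimodal.

Coinciding resonances show that the term $N+2k-2$ cannot be lowered.

**Theorem 3 (Sharpness).** Let $N,k\ge1$ and $G(s)=s^{-m}(s^2+1)^{-N}$. Then $g_{[k]}$ takes negative values in each of the following cases:

(a) $m=N+2k-3$;

(b) $m=N+2k-2$ and $\binom{N+k-2}{k-1}>2^{N-1}$.

A negative value of $g_{[k]}$ survives small perturbations of the poles, and it survives shifts. Hence there are also stable counterexamples with simple poles, whose real poles lie strictly to the right of the complex ones.

For $N\ge1$, let $m_k(N)$ be the least $m$ such that every system (2) with no zeros, $N$ complex pairs and at least $m$ dominant poles is $k$-positive.

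**Corollary 1 (The number of poles needed).** For all $N,k\ge1$,

$$
N+2k-2\le m_k(N)\le\min\big\{(2k-1)N,\ \max\{N+2k-2,\lceil Ck\rceil\}\big\}.
$$

The lower bound is attained if $k=1$, if $N=1$, or if $N\ge Ck$. It is not attained if $k\ge3$ and $2\le N\le k$. For strong unimodality,

$$
m_2(N)=N+2\qquad\text{if }N=1\text{ or }N\ge48,
$$

and $m_2(N)\le\min\{3N,50\}$ otherwise.

*Proof.* For the bound $(2k-1)N$, factor $G$ into first-order lags and $N$ systems covered by Theorem 2(a). For $k\ge3$ and $2\le N\le k$, Theorem 3(b) applies because

$$
2^{1-N}\binom{N+k-2}{k-1}=\prod_{n=1}^{N-1}\frac{n+k-1}{2n}>1.
$$

The other claims follow from Theorems 1, 2(b) and 3(a). ∎

**Example 1 (Mass-spring-damper system).** Place $m$ integrators in series with the undamped oscillator $1/(s^2+1)$.

| $m$ | $g(t)$ | $g_{[2]}(t)$ |
|---|---|---|
| 1 | $1-\cos t$ | $1-\cos t$ |
| 2 | $t-\sin t$ | $2-2\cos t-t\sin t$ |
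| 3 | $t^2/2-1+\cos t$ | $\big(t\cos\frac t2-2\sin\frac t2\big)^2$ |

For $m=1$, the response is nonnegative, but its interior zeros rule out log-concavity. For $m=2$, it is increasing, but its compound response changes sign. For $m=3$, it is log-concave. By Theorem 2(a), three integrators work for every mass, spring and damping coefficient. So do any three lags that decay no faster than the oscillation.

## V. Serial interconnections

Since a sufficiently slow lag raises the excess by one, Theorem 1 gives a compensation rule.

**Corollary 2 (Compensation by lags).** Let all poles and zeros of (2) lie in the open left half-plane. Connect it in series with at least $Z+\max\{N+2k-2,Ck\}$ first-order lags whose poles lie anywhere in $[\gamma,0)$. The resulting system is stable and $k$-positive.

The number of lags depends only on $Z$, $N$ and $k$. For $k\ge2$, the compensated systems can be cascaded with static increasing nonlinearities without losing strong unimodality [1].

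**Example 2 (Chain of masses).** Consider $N$ masses in a line, with springs between neighbours and with springs and dampers to the ground. The transfer function from a force on the first mass to the position of the last has no zeros, and its $2N$ poles lie in the closed left half-plane. Hence $\min\{3N,\max\{N+2,50\}\}$ integrations make its impulse response log-concave, for all values of the physical parameters.

## VI. Concluding remarks

The dominant pole condition of [1] has a converse: enough dominant real poles force strong unimodality, and more generally $k$-positivity. For systems without zeros, we have determined the exact number for one resonance and for $N\ge Ck$ resonances.

We have not computed $C$, and we have not determined $m_2(N)$ for $2\le N\le47$. We expect the value $N+2$ there as well, since the obstruction in Theorem 3(b) never occurs for $k=2$. For $k\ge3$ and $2\le N\le k$, a different formula is needed.

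## Appendix: Proofs

### 1) Proof of Lemma 1

By the assumption on the relative degree, $g\in C^{k-1}(\mathbb R)$. For $j\le k$ and $x_1<\dots<x_j$, let $D_j(x)=\det((-1)^lg^{(l)}(x_n))$, where $0\le l<j$.

This determinant vanishes if $x_1\le0$ and is nonnegative otherwise, by Proposition 1(b). It is not identically zero, because $g,\dots,g^{(j-1)}$ vanish to different orders at $0$ and so are linearly independent.

Let $\phi$ be a centred Gaussian density and $f=\phi*g$. The Gaussian kernel is strictly totally positive, so the composition formula [4] gives

$$
\det\big((-1)^lf^{(l)}(x_n)\big)=\int_{y_1<\dots<y_j}\det\big(\phi(x_n-y_l)\big)\,D_j(y)\,dy>0.
$$

With $x_n-y$ in place of $x_n$, the left side is the Wronskian of the functions $y\mapsto f(x_n-y)$. Proposition 1(b) now yields $\det(f(x_n-y_l))>0$. Let the variance of $\phi$ tend to zero. ∎

### 2) Proof of Lemma 2

Write $E(y)=\sum_{n\ge0}e_ny^n$, with $e_n=0$ for $n<0$. The Toeplitz matrix $(e_{h-l})_{h,l\ge0}$ has nonnegative minors, since this holds for each factor of $E$. On $t>0$, extend $a_r$ to all integers $r$ by $a_{r-1}=\dot a_r$. Then $g=\sum_ne_na_{m+n}$.

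Fix $t>0$ and $j\le k$. For $0\le n,l<j$,

$$
g^{(j-1+n-l)}(t)=\sum_{h\ge0}X_{nh}\,e_{h-l},\qquad X_{nh}:=a_{m-j+1+h-n}(t).
$$

The series converge absolutely, because $a_r(t)$ decays factorially in $r$ and $e_n$ grows at most exponentially.

By (3), the minor of $X$ on its first $j'$ rows and the columns $h,\dots,h+j'-1$ equals $(a_{m-j+j'+h})_{[j']}(t)$. Hence (4) and Proposition 1(a) show that all $j\times j$ minors of $X$ are nonnegative.

The Cauchy–Binet formula therefore writes $g_{[j]}(t)$ as a sum of nonnegative terms. The term belonging to the columns $0,\dots,j-1$ is $(a_m)_{[j]}(t)$. Lemma 1 completes the proof. ∎

### 3) Reduction and frequency-domain estimates

In Theorems 1 and 2 we may assume that $b=1$ and $\gamma=0$. We may also discard the real poles that are not dominant, since serial interconnection restores them. Then

$$
G(s)=\frac{\prod_{n=1}^Z(s-z_n)}{q(s)\prod_{n=1}^{m+Z}(s-p_n)},\qquad p_n\ge0,
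$$

where $q$ is monic with $2N$ nonreal roots. These roots and the $z_n$ lie in $\operatorname{Re}s\le0$. By Lemma 2, it is enough to verify (4) for

$$
R(s)=\frac{\prod_{n=1}^Z(s-z_n)}{s^Zq(s)}. \tag{5}
$$

If the zeros are real, they can be placed in $E$, and it is enough to take $R=1/q$.

We study $F(s)=s^{-r}R(s)$, for $r\ge\max\{N,1\}$, by exponential tilting, as is done for convolution powers in [9]. Given $\sigma>0$, assign to each pole or zero $\lambda$ of $F$ the number $w=\sigma/(\sigma-\lambda)$. It satisfies $|w|^2\le\operatorname{Re}w$. Put

$$
\Phi(\xi):=\frac{F(\sigma+i\sigma\xi)}{F(\sigma)}=\frac{\prod_{\rm zeros}(1+i\xi w)}{\prod_{\rm poles}(1+i\xi w)},\qquad
\kappa_n:=\sum_{\rm poles}w^n-\sum_{\rm zeros}w^n,\qquad V:=\kappa_2.
$$

We split $\Phi$ into blocks $\beta$. For each block, let $v$ be its contribution to $V$. Write $u=\xi^2$ and $c=|w|^2$, and note that $2c^2-c\le\operatorname{Re}w^2\le c\le1$.

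*Pole blocks.* There are $r$ blocks

$$
\beta=\frac1{(1+i\xi)(1+i\xi w)(1+i\xi\bar w)},
$$

of which $r-N$ have $w=0$ and are called *simple*. Here $v=1+2\operatorname{Re}w^2$ and $|\beta|^{-2}=(1+u)D$, where

$$
D=|1+uw^2|^2=1+(v-1)u+c^2u^2.
$$

Using $v\ge1-2c+4c^2$ and minimizing over $c$, we obtain

$$
\tfrac34\le v\le3,\qquad D\ge\frac4{4+u},\qquad|\beta|^2\le1-\frac34\cdot\frac u{1+u}. \tag{6}
$$

The contribution of the block to $\kappa_n$ has modulus at most $3\le4v$.

Write $1/\beta=1+b_1(i\xi)+b_2(i\xi)^2+b_3(i\xi)^3$. Then $b_1\ge1$ and $b_2=2\operatorname{Re}w+c\ge3c=3b_3$. The formula for the $H_2$ norm of a third-order system gives

$$
\int_{\mathbb R}|\beta|^2d\xi=\frac{\pi}{b_1-b_3/b_2}\le\frac{3\pi}2. \tag{7}
$$

For a simple block the integral equals $\pi$.

*Zero blocks.* A real zero gives $\beta=(1+i\xi w)/(1+i\xi)$, for which $1-|\beta|^2=vu/(1+u)$. A conjugate pair of zeros gives $\beta=(1+i\xi w)(1+i\xi\bar w)/(1+i\xi)^2$. In that case $v\le2+2c-4c^2\le3(1-c^2)$, so

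$$
1-|\beta|^2=\frac{vu+(1-c^2)u^2}{(1+u)^2}\ge\frac v3\cdot\frac u{1+u}.
$$

In both cases,

$$
0\le1-\operatorname{Re}w^n\le n^2(1-\operatorname{Re}w)\le n^2(1-\operatorname{Re}w^2).
$$

The middle inequality holds on the unit circle, and hence in the disc by the maximum principle.

Combining all blocks gives

$$
V\ge\frac{3r}4,\qquad|\kappa_n|\le n^2V\quad(n\ge2),\qquad|\Phi(\xi)|\le\exp\Big(-\frac V8\cdot\frac{\xi^2}{1+\xi^2}\Big). \tag{8}
$$

The last estimate also holds for any subproduct of blocks, with its own value of $V$.

Now let $r\ge\max\{N+2j-2,2j\}$. Use $2j-2$ simple blocks to absorb $|\xi|^{2j-2}$. Apply Cauchy–Schwarz and (7) to two further pole blocks, and (8) to the rest. This yields

$$
\int_{|\xi|\ge1}|\xi|^{2j-2}|\Phi|\,d\xi\le\frac{3\pi}2\,e^{-(V-2j-4)/16}. \tag{9}
$$

This is the step that requires the count $N+2j-2$.

Finally, fix $t>0$. The quantity $\kappa_1$ is continuous in $\sigma$ and lies in $[r,r+Z+2N]$, so we can choose $\sigma$ with $\sigma t=\kappa_1$. Let $f(x)=\frac1{2\pi}\int\Phi(\xi)e^{i\xi x}d\xi$. Then $e^{-\sigma\tau}a_r(\tau)=\sigma F(\sigma)f(\sigma\tau)$, and $F(\sigma)>0$. Hence $(a_r)_{[j]}(t)$ is a positive multiple of

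$$
(2\pi)^jf_{[j]}(\kappa_1)=\det\Big(\int_{\mathbb R}\xi^{n+l}\,\Phi(\xi)e^{i\kappa_1\xi}\,d\xi\Big)_{n,l=0}^{j-1}. \tag{10}
$$

### 4) A moment determinant with a complex weight

The weight in (10) oscillates, and we need a bound that is uniform in $j$. We adapt Shcherbina's change of variables [10] from random matrix theory. Here it selects a complex contour on which little cancellation occurs.

We also use the following concentration inequality, which follows from [11] by Herbst's argument. Suppose that a probability density on a convex set is $e^{-j|x|^2/2}$ times a log-concave function. Then every centred real $\sqrt j$-Lipschitz function $Y$ satisfies $\mathbb Ee^{\theta Y}\le e^{\theta^2/2}$ for all real $\theta$. Averaging over a Gaussian $\theta$ of variance $1/2$ gives

$$
\mathbb Ee^{Y^2/4}\le\sqrt2. \tag{11}
$$

**Lemma 3.** There are absolute constants $L_0\ge4$ and $\delta>0$ with the following property. Let $j\ge1$ and $L\ge L_0$, and let $W:\mathbb R\to\mathbb C$ satisfy

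(i) $W(x)=e^{-j(x^2/2+U(x))}$ on $[-L,L]$, where $U=\sum U_nx^n$ and $\sum|U_n|(5L)^n\le\frac18$;

(ii) $\int_{|x|>L}|x|^{2j-2}|W|\,dx\le2\delta^j$.

Then $H:=\det\big(\int x^{n+l}W\,dx\big)_{n,l=0}^{j-1}\ne0$.

*Proof.* Let $\Delta(x)=\prod_{n<l}(x_l-x_n)$. Let $\mathbb E$ refer to the probability density proportional to $\Delta(x)^2e^{-j|x|^2/2}$ on $\{-L<x_1<\dots<x_j<L\}$. Inequality (11) applies to this density. Let $\mu=\mathbb E\,\frac1j\sum_n\delta_{x_n}$, where $\delta_x$ is the unit mass at $x$.

*Step 1: the contour.* Work in the Banach algebra of complex power series with norm $\|\zeta\|=\sum|\zeta_n|(4L)^n$. Put $\partial\zeta(x,y)=(\zeta(x)-\zeta(y))/(x-y)$. Expanding in powers gives $\|\partial\zeta(\cdot,y)\|\le\|\zeta\|/(3L)$ for $|y|\le L$. On the unit ball, define

$$
\Lambda=\log(1+\partial\zeta),\qquad\mathcal N(\zeta)=\tfrac12\zeta^2+U(x+\zeta)-2\int\Lambda(x,y)\,d\mu(y).
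$$

Each of the three terms is $1$-Lipschitz in $\zeta$. For the second, use (i) and $n(4L+1)^{n-1}\le(5L)^n$.

The operator $\mathcal Sh=(h(x)-h(0))/x$ has norm $1/(4L)$, and $\|\mathcal N(0)\|\le1/8$. So $-\mathcal S\mathcal N$ is a contraction of the unit ball, and its fixed point satisfies $\|\zeta\|\le1/8$. For $T(x)=x+\zeta(x)$, the fixed point equation reads

$$
\tfrac12T(x)^2+U(T(x))=\tfrac12x^2+2\int\Lambda(x,y)\,d\mu(y)+\text{const}. \tag{12}
$$

On $[-L,L]$ we also have $|T(x)-T(y)|\ge|x-y|/2$.

Let $\Gamma_0=T([-L,L])$. Let $\Gamma_1$ consist of the real half-lines $|x|\ge L$ and the segments joining $\pm L$ to $T(\pm L)$. On $\Gamma_0$ and on the segments, define $W$ by the formula in (i). With $\Gamma=\Gamma_0\cup\Gamma_1$, Cauchy's theorem and the composition formula give

$$
H=\frac1{j!}\int_{\Gamma^j}\Delta(z)^2\prod_nW(z_n)\,dz_n.
$$

Let $H_0$ be the contribution of $\Gamma_0^j$. Let $A$ and $A_0$ be the corresponding integrals of the absolute value over $\Gamma^j$ and $\Gamma_0^j$. Then

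$$
|H|\ge|H_0|-(A-A_0). \tag{13}
$$

*Step 2: the main part.* Substitute $z_n=T(x_n)$. We have

$$
\Delta(z)^2\prod_nT'(x_n)=\Delta(x)^2\exp\sum_{n,l}\Lambda(x_n,x_l).
$$

By (12), the integrand of $H_0$ becomes a nonzero constant times $\Delta(x)^2e^{-j|x|^2/2}e^Y$, where

$$
Y=\iint\Lambda\,d\nu\,d\nu,\qquad\nu=\sum_n\delta_{x_n}-j\mu.
$$

Expand $\Lambda=\sum\Lambda_{ab}(x/2L)^a(y/2L)^b$. The absolute values of the corresponding coefficients of $\partial\zeta$ sum to $\sum n|\zeta_n|(2L)^{n-1}\le\|\zeta\|/(4L)$. Hence $\sum|\Lambda_{ab}|\le1/8$.

The variables $Y_a=\int(x/2L)^a\,d\nu$ are real, centred and $\sqrt j$-Lipschitz. Since $|Y_aY_b|\le(Y_a^2+Y_b^2)/2$, there are constants $\pi_a\ge0$ with $\sum\pi_a\le1$ and $|Y|\le\frac18\sum\pi_aY_a^2$. Convexity and (11) give $\mathbb Ee^{2|Y|}\le\sqrt2$, and so $\mathbb Ee^{|Y|}\le2^{1/4}$. Using $|e^Y-1|\le e^{|Y|}-1$, we obtain

$$
\frac{|H_0|}{A_0}=\frac{|\mathbb Ee^Y|}{\mathbb E|e^Y|}\ge\frac{2-2^{1/4}}{2^{1/4}}>\frac12. \tag{14}
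$$

*Step 3: the remainder.* Let $p$ be a complex polynomial of degree less than $j$. For $y\in[0,1]$, interpolate it at the points $T_n=T((n+y)/j)$, $0\le n<j$. These satisfy $|T_n|\le2$ and $|T_n-T_l|\ge|n-l|/(2j)$. For $|z|\ge1$, Lagrange's formula gives

$$
|p(z)|\le\frac{(12j|z|)^{j-1}}{(j-1)!}\max_n|p(T_n)|\le(33|z|)^{j-1}\Big(\sum_n|p(T_n)|^2\Big)^{1/2}.
$$

Square this and average over $y$. Since $|W\circ T|\ge e^{-j}$ and $|T'|\ge\frac12$ on $[0,1]$, we find

$$
\int_{\Gamma_1}|p|^2|W||dz|\le\theta\int_{\Gamma_0}|p|^2|W||dz|,\qquad
\theta:=\frac{K^j}{j}\int_{\Gamma_1}|z|^{2j-2}|W||dz|,
$$

for an absolute constant $K$.

The two segments contribute at most $(4L^2e^{-L^2/4})^j$ to the last integral. Set $\delta=1/(9K)$, and choose $L_0$ so that $4L^2e^{-L^2/4}\le\delta$ for $L\ge L_0$. Then (ii) gives $j\theta\le1/3$.

The numbers $A$ and $A_0$ are the Gram determinants of $1,z,\dots,z^{j-1}$ for the measure $|W||dz|$ on $\Gamma$ and on $\Gamma_0$. Therefore

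$$
A\le(1+\theta)^jA_0\le e^{1/3}A_0<\tfrac32A_0.
$$

Together with (13) and (14), this proves $H\ne0$. ∎

### 5) Proof of Theorem 1

We show that, for a sufficiently large absolute $C\ge2$ and every $R$ of the form (5),

$$
(a_r)_{[j]}>0\ \text{ on }(0,\infty)\qquad\text{whenever }r\ge\max\{N+2j-2,\,Cj\}. \tag{15}
$$

This implies (4), because $m-k+j\ge\max\{N+2j-2,Cj\}$ for $j\le k$.

Fix $t>0$. In (10), substitute $\xi=\varepsilon x$ with $\varepsilon=\sqrt{j/V}$. By (8), $\varepsilon^2\le4/(3C)$. Put $W(x)=\Phi(\varepsilon x)e^{i\kappa_1\varepsilon x}$.

For $|\xi|<1$ we have $\log\Phi(\xi)=\sum_{n\ge1}\kappa_n(-i\xi)^n/n$. Hence, by (8), for $|x|<1/\varepsilon$,

$$
W=e^{-j(x^2/2+U)},\qquad U=\sum_{n\ge3}U_nx^n,\qquad|U_n|\le n\varepsilon^{n-2}.
$$

Moreover, (8) gives $|W(x)|\le e^{-jx^2/16}$ for real $|x|\le1/\varepsilon$. For $L\ge4$, this and (9) yield

$$
\int_{|x|>L}|x|^{2j-2}|W|\,dx\le\big(L^2e^{-L^2/16}\big)^j+\big(7\varepsilon^{-2}e^{-1/(16\varepsilon^2)}\big)^j.
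$$

Fix $L\ge L_0$ so that the first base is at most $\delta$. Then take $C$ so large that, for all $\varepsilon^2\le4/(3C)$, the second base is at most $\delta$ and $\sum_{n\ge3}n\varepsilon^{n-2}(5L)^n\le1/8$. These choices do not depend on $j$, $t$ or $R$.

By Lemma 3, $(a_r)_{[j]}$ has no zero on $(0,\infty)$. It is real, continuous and positive for small $t$, which proves (15). ∎

### 6) Proof of Theorem 2(a)

First let $R=1/(s^2+\omega^2)$. We claim that, on $(0,\infty)$,

$$
(a_r)_{[j]}\ge0\quad(r=2j-1),\qquad(a_r)_{[j]}>0\quad(r\ge2j). \tag{16}
$$

*The case $r=2j-1$.* The argument is a real version of the classical fact that the $j\times j$ corner minor on $SO(2j+1)$ is the square of a spinor coordinate.

The polynomial $p(s)=s^{2j-1}(s^2+\omega^2)$ is odd and has degree $2j+1$. On $\mathbb R[s]/(p)$, define

$$
\langle f,h\rangle=\frac1{2\pi i}\oint\frac{f(s)h(-s)}{p(s)}\,ds,
$$

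where the integral is over a large circle. The form is symmetric because $p$ is odd. It is nondegenerate because its matrix in the monomial basis is anti-triangular, with entries $\pm1$ on the antidiagonal.

The form vanishes on the span of $1,\dots,s^{j-1}$. Hence, up to an overall sign, it can be written as $|x|^2-|y|^2$ with $x\in\mathbb R^j$ and $y\in\mathbb R^{j+1}$. Multiplication by $e^{ts}$ preserves it.

Let the columns of $\binom{X_t}{Y_t}$ be the coordinates of $e^{ts}s^n$, $0\le n<j$. They are linearly independent, and $X_t^{\mathsf T}X_t=Y_t^{\mathsf T}Y_t$. So $X_t$ is invertible and $O_t=Y_tX_t^{-1}$ has orthonormal columns. By (3),

$$
(a_{2j-1})_{[j]}(t)=\det\big(\langle e^{ts}s^n,s^l\rangle\big)=\pm\det X_t\,\det X_0\,\det(I-O_t^{\mathsf T}O_0),
$$

with a sign that does not depend on $t$.

The factor $\det X_t$ never vanishes. The last factor is nonnegative, since $O_t^{\mathsf T}O_0$ is a real contraction. Thus the left side does not change sign, and it is positive for small $t>0$.

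*The case $r\ge2j$.* Use induction on $j$ and then on $r$. Suppose that $(a_r)_{[j]}\ge0$ for some $r\ge2j-1$. The compound responses of lower order are positive, so $a_r$ is $j$-positive by Lemma 1.

Writing the first row of (3) as an integral gives $(a_{r+1})_{[j]}(t)=\int_0^t\psi(y)\,dy$. Here $\psi(y)$ is the determinant whose first row is $\big((-1)^la_r^{(l)}(y)\big)_l$ and whose other rows are $\big((-1)^la_r^{(n+l)}(t)\big)_l$, $0\le n\le j-2$.

For $y<t$, this is a confluent minor of the kernel of $a_r$, so $\psi(y)\ge0$. Also, $\psi$ is a linear combination of the independent functions $a_r,\dots,a_r^{(j-1)}$, and the last has coefficient $\pm(a_r)_{[j-1]}(t)\ne0$. So $\psi$ does not vanish identically on $(0,t)$, and the integral is positive. This proves (16).

If $m\ge2k-1$ and $j<k$, then $m-k+j\ge2j$. Thus (16) implies (4).

*Damped poles.* Let $\alpha\ge0$ and $r\ge2j-1$. Apply Lemma 2 with $(k,m)=(j,r)$ and $E(y)=(1-\alpha y)^{-r}$. It transfers (16) to $(s-\alpha)^{-r}(s^2+\omega^2)^{-1}$. After a shift, (16) therefore holds for $R=1/((s+\alpha)^2+\omega^2)$, and hence so does (4). ∎

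### 7) Proof of Theorem 2(b)

Take $R=1/q$. Each factor $1/\big(s((s+\alpha)^2+\omega^2)\big)$ with $\alpha\ge0$ has a nonnegative impulse response. Hence $a_r>0$ on $(0,\infty)$ for $r\ge N+1$, which is the case $j=1$ of (4).

Let $r\ge\max\{N+2,50\}$. By (10) and $f(\kappa_1)>0$, it remains to show that $f''(\kappa_1)<0$. Write $\Phi e^{i\kappa_1\xi}=|\Phi|e^{i\Theta}$ with $\Theta(0)=0$, and put $x=\sqrt V\xi$. We must prove that

$$
J:=\int_0^\infty x^2|\Phi|\cos\Theta\,dx>0.
$$

All blocks are pole blocks, and at least two are simple. Thus $38\le V\le3r-4$. We need three estimates for $u=\xi^2\le1$.

*Phase.* Differentiation gives $d\Theta/d\xi=\sum_{\rm poles}uw^3/(1+uw^2)$. By (6), each block contributes at most $u(1+\sqrt5\,c^{3/2})$ in modulus. Moreover,

$$
1+\sqrt5\,c^{3/2}\le1+\tfrac58c+2c^2\le2(1-2c+4c^2)\le2v.
$$

Hence $|\Theta|\le\frac23V\xi^3\le x^3/9$.

*Lower bound on the modulus.* Since $v\ge1-2c+4c^2\ge3c^2$,

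$$
\log\big((1+u)D\big)\le vu+c^2u^2\le vu(1+u/3).
$$

Hence $|\Phi|\ge\exp(-x^2/2-x^4/228)$.

*Upper bound on the modulus.* From $D\ge(1+(v-1)u/2)^2$ we get

$$
\log D\ge\frac{(v-1)u}{1+(v-1)u/2}\ge\frac{(v-1)u}{1+u}-\frac9{28}\cdot\frac{u^2}{1+u}.
$$

The last term is needed only when $\frac34\le v<1$. Also,

$$
\log(1+u)\ge\frac{2u}{2+u}\ge\frac u{1+u}+\frac13\cdot\frac{u^2}{1+u}.
$$

Adding these bounds gives $\log((1+u)D)\ge vu/(1+u)$. Hence, for $x\le\sqrt V$,

$$
|\Phi|\le e^{-Q(x)},\qquad Q(x):=\frac{x^2}{2\big(1+\min\{x^2/38,1\}\big)}.
$$

We now split $J$ into four parts.

- On $[0,2]$, the contribution is at least
$$
e^{-16/228}\cos(8/9)\int_0^2x^2e^{-x^2/2}dx>0.93\cdot0.63\cdot0.925>0.54.
$$

- On $[2,2.4]$, we have $|\Theta|<\pi/2$, so the contribution is nonnegative.

- For $x\ge2.4$, we have $Q(x)\ge1.8x-1.85$. Indeed, $Q(x)-1.8x$ first increases and then decreases on $[2.4,\sqrt{38}]$, and it increases afterwards. At the two endpoints, $Q(2.4)>2.5$ and $Q(\sqrt{38})=9.5$. So the contribution of $[2.4,\sqrt V]$ has modulus at most
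$$
e^{-2.47}\Big(\frac{2.4^2}{1.8}+\frac{4.8}{1.8^2}+\frac2{1.8^3}\Big)<0.43.
$$

- For $\xi\ge1$, two simple blocks absorb $\xi^2$, and (7) applies to two further blocks. Each remaining block satisfies $|\beta|^2\le5/8$ by (6). So the contribution of $[\sqrt V,\infty)$ has modulus at most
$$
\frac{3\pi}4(3r-4)^{3/2}(5/8)^{(r-4)/2}<0.09\qquad(r\ge50).
$$

Therefore $J>0.54-0.43-0.09>0$. ∎

### 8) Proof of Theorem 3

Let $\alpha=m-1$ and $B=2^{1-N}/(N-1)!$. By partial fractions, $g=g_0+g_1$. Here $g_0$ is a polynomial with leading term $t^\alpha/\alpha!$, or is zero if $m=0$. For some phase $\varphi$ and each fixed $n$,

$$
g_1^{(n)}(t)=Bt^{N-1}\cos(t+\varphi+n\pi/2)+O(t^{N-2}),\qquad t\to\infty.
$$

Divide the $(n,l)$ entry of the first matrix in (3), with $j=k$, by $t^{\alpha-n-l}$. This divides the determinant by $t^{k(\alpha-k+1)}$. The contribution of $g_0$ converges to the matrix in (1). The contribution of $g_1$ to the $(n,l)$ entry is $O(t^{N-m+n+l})$.

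(a) Let $m=N+2k-3$. All entries are bounded except the last diagonal entry, which is $Bt\cos(t+\varphi)+O(1)$. Its cofactor tends to $c_{k-1}(\alpha)>0$. The scaled determinant is therefore

$$
c_{k-1}(\alpha)\,Bt\cos(t+\varphi)+o(t),
$$

which takes negative values.

(b) Let $m=N+2k-2$. The contribution of $g_1$ tends to zero except in the last diagonal entry. The scaled determinant is

$$
c_k(\alpha)+c_{k-1}(\alpha)\,B\cos(t+\varphi)+o(1).
$$

By (1), $c_k(\alpha)/c_{k-1}(\alpha)=(k-1)!/(N+k-2)!$. This ratio is smaller than $B$ exactly when $\binom{N+k-2}{k-1}>2^{N-1}$, and the determinant then takes negative values. ∎
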